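# Running Formulas Backwards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A declarative program does not say which of its variables are inputs, so one program should compute both a bijection and its inverse. We study what this costs in the formulas as programs mechanism of Apt and Bezem, and in pure Prolog. We assume that there is no constraint store, no tabling and no test for instantiation, and that the control does not depend on the input.

For a linear bijection of $\mathbb F_q^n$, the best error-free formula has computation trees of size $q^w$, up to a factor polynomial in $n$ and $q$, where $w$ is a width parameter of the matrix. For almost all invertible binary matrices the cost is $2^{n/2-o(n)}$, although each direction by itself is a matrix-vector product. For an explicit family of linear involutions, even the first answer takes $2^{\Omega(n)}$ steps in one of the directions. The last two lower bounds also hold for pure Prolog programs with polynomially many clauses per predicate. All bounds are unconditional, and those for formulas allow arbitrary interpretations, recursion and negation.

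## 1 Introduction

### 1.1 Declarative Programs and Their Directions

Since Kowalski (1974) it has been counted among the advantages of logic programming that a program which computes $y$ from $x$ may also be asked for $x$, given $y$. Apt and Bezem (1999) keep this advantage in a leaner setting. They execute first-order formulas from left to right over a fixed interpretation. An equation serves as a test or as an assignment, according to which values are known. One of their aims is to find out how much of constraint logic programming remains once the constraint handling is removed.

Programmers know that the second direction is often uselessly slow. They repair this with tests such as `var/1`, with delays, or with a second program. Experience with particular programs does not show that a repair is necessary, however. If a bijection and its inverse are both easy, some cleverer formula might always be fast both ways. For reversible Turing machines the corresponding statement is true (Bennett 1973).

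We show that for formulas and for pure Prolog it is false by an exponential margin.

### 1.2 The Cost of the Second Direction

We measure cost in nodes of the computation tree, under the assumptions listed in the abstract. Unless stated otherwise, the search must not meet an error.

- Every formula that works in both directions has a combinatorial normal form. Negation, recursion and a rich interpretation can shorten the formula, but over a fixed alphabet they reduce the cost of a complete search by at most a constant factor (Theorem 1).
- For a linear map over $\mathbb F_q$, the optimal cost of a complete search by a formula is $q^w$, up to a factor $O(n^2q)$ (Theorem 2).
- Over bits, a complete search costs $2^{n/2-o(n)}$ for almost all invertible matrices, and $\Omega(2^{n/4})$ for inversion in $\mathbb F_{2^n}$ (Theorem 3).
- The cost remains exponential, for explicit linear maps, when the search stops at the first answer (Theorem 4 and Section 6). For almost all bijections of $\{0,1\}^n$ the first answer costs $2^{n/2}$, up to a factor $O(n)$ (Theorem 5).
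- Theorems 3–5 extend to pure Prolog, losing at most a factor equal to the number of clauses per predicate (Theorem 6).
- Tolerating error leaves does not remove the bound for linear maps, provided that inputs with a wrong check digit must fail (Theorem 7).

### 1.3 A First Example

The following formula relates a bit string $x$ to its Gray code $y$:
$$x[0]=0\ \wedge\ \forall i\in[1..n]\ \big((x[i]=0\vee x[i]=1)\wedge(y[i]=0\vee y[i]=1)\wedge y[i]=x[i]\oplus x[i-1]\big).$$
Whichever array is given, one disjunction reads a bit and the other guesses a bit. The last equation rejects the wrong guess at once, so both directions take linear time.

This works because the first $k$ bits on either side determine the first $k$ bits on the other. For a map that mixes its bits well, the guesses remain unchecked for a long time and accumulate. The lower bounds show that no reformulation avoids this.

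### 1.4 Plan of the Paper

Section 2 recalls the mechanism and defines the costs. Section 3 states the main results, and Section 4 extends them. Section 5 discusses earlier work, Section 6 constructs the hard involutions, and Section 7 lists open questions. The proofs are in the Appendix.

## 2 Computation Mechanism

Fix an arbitrary many-sorted language and an interpretation for it.

**Definition 1 (cell, valuation).** A *cell* is a variable or an array position. A *valuation* is a finite single-valued set of pairs $c/v$, with $c$ a cell and $v$ a value. Two valuations are *compatible* if their union is a valuation.

A term or atom is *$\alpha$-closed* if it can be evaluated from the inside out using only cells to which $\alpha$ gives values. An equation is an *$\alpha$-assignment* if one side is $\alpha$-closed and the other is a cell without a value, whose subscripts are $\alpha$-closed.

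**Definition 2 (computation tree).** The tree $[\![\phi]\!]_\alpha$ has root $(\phi,\alpha)$. Its nodes are *fail* leaves, *error* leaves, and pairs $(G,\beta)$ of a list of formulas and a valuation. A pair with empty $G$ is a *success leaf*. Otherwise the first formula $\psi$ of $G$ determines the next step.

1. A $\beta$-closed atom is removed if it is true, and gives *fail* if it is false. A $\beta$-assignment is removed, and the pair that makes it true is added to $\beta$. Any other atom gives *error*.
2. A conjunction is replaced by its conjuncts, and a procedure call by its body. The formula $\exists z\,\chi$ is replaced by $\chi$, with the variable or array $z$ freshly renamed. A disjunction gives two children, one for each disjunct.
3. A bounded quantifier with $\beta$-closed bounds is unfolded into the conjunction or disjunction of its first instance and the rest. If the range is empty, $\forall$ is removed and $\exists$ gives *fail*. Bounds that are not closed give *error*.
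4. For $\neg\chi$ and $\chi\to\chi'$ we need a *verdict* on $\chi$. It is *false* if $[\![\chi]\!]_\beta$ is *failed*, that is, finite with only *fail* leaves. It is *true* if that tree has a success leaf which adds values only for cells created within the tree. On *false*, $\psi$ is removed. On *true*, a negation gives *fail* and an implication is replaced by $\chi'$. Without a verdict we get *error*.

Procedures may be recursive. Verdicts are defined inductively: each rests on a finite branch or tree, and on the verdicts used there. The *position* of a node is the sequence of child numbers leading to it. Fresh names are determined by the position of the step, together with the positions of the enclosing steps of type 4.

Clause 4 is the liberal negation from the appendix of Apt and Bezem. Every step of their stricter main mechanism that is not an error is also a step here, so our lower bounds cover both versions. They do not count the work spent on verdicts.

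**Lemma 1 (agreement).** *At a given step, a formula cannot have opposite verdicts under two compatible valuations.*

**Proof.** See Appendix A.1. ⊠

Let $\Sigma$ be a sort with $q\ge2$ elements, and let $f$ be a bijection of $\Sigma^n$. The *$x$-cells* $x[1],\dots,x[n]$ and the *$y$-cells* $y[1],\dots,y[n]$ have sort $\Sigma$. A *solution* is a valuation of these $2n$ cells with $y=f(x)$. An *input* is a valuation of all the $x$-cells or of all the $y$-cells. Each input belongs to exactly one solution.

A *search order* is a linear order on positions in which each position follows its proper prefixes. The same order is used for all inputs. Depth-first and breadth-first search are examples.

**Definition 3 (two-way formula).** A formula $\phi$, with a search order, is *two-way* for $f$ if the following holds for every input $u$. The search through $[\![\phi]\!]_u$ reaches a first success leaf after finitely many nodes and before any error leaf, and this leaf contains the solution of $u$.

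Its *first cost* is the largest number of nodes so visited. Its *full cost* is the largest size of a tree $[\![\phi]\!]_u$. The full cost is infinite if one of these trees has an error leaf.

The formula, the procedures, the interpretation and the search order may all depend on $f$.

## 3 Normal Form and Bounds

We first separate the problem from the syntax.

**Definition 4 (pattern).** A *pattern* is a non-empty subset of $\Sigma^n\times\Sigma^n$ defined by equations $c=v$ and $c=c'$, where $c,c'$ are $x$-cells or $y$-cells and $v\in\Sigma$. It has *rank* $m$ if it has $q^{2n-m}$ elements. An input is *compatible* with a pattern if some element of the pattern extends it.

**Definition 5 (two-way tree).** A *two-way tree* for $f$ is a finite rooted tree with the following data.

- The nodes are linearly ordered, parents before children.
- Each node is labelled by a pattern contained in the label of its parent. The label of the root has rank 0.
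- Each solution $s$ has an *answer node* $a(s)$. Its label contains $s$, and contains no two elements with the same $x$.

The *full cost* is the largest number of nodes compatible with one input. The *first cost* is defined in the same way, counting for an input of $s$ only the nodes up to $a(s)$. The *degree* is the largest number of children of a node.

The tree is *plain* if its labels need only equations $c=v$, each edge fixes at most one new $x$-cell and at most one new $y$-cell, and each $a(s)$ has label $\{s\}$.

Formulas lead to plain trees. The other trees are needed for Prolog.

**Theorem 1 (Normal Form).**

(i) *A two-way formula for $f$ yields a plain two-way tree for $f$ of degree at most $q$, whose first and full costs are at most those of the formula.*

(ii) *A plain two-way tree of degree $b$ and full cost $C$ yields a two-way formula of full cost $O(bC)$, built from equations $c=v$ by $\wedge$ and $\vee$.*

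**Proof.** See Appendix A.2. ⊠

For linear maps the optimum can be read off the matrix.

**Definition 6 (width).** Let $A$ be an invertible $n\times n$ matrix. For given orderings of its rows and of its columns, take the largest rank, over $0\le k\le n$, of the submatrix formed by the first $k$ rows and the last $n-k$ columns. The *width* of $A$ is the minimum of this number over all pairs of orderings.

Triangular matrices have width 0, and no width exceeds $n/2$.

**Theorem 2 (Width).** *Let $f(x)=Ax$, where $A$ is invertible over $\mathbb F_q$ and has width $w$.*

(i) *Every two-way formula for $f$ has full cost at least $q^w/2$ and first cost at least $q^w/2^{n+1}$.*

(ii) *There is a two-way formula for $f$ over the field $\mathbb F_q$, of size polynomial in $n$ and $q$, with full cost $O(n^2q^{w+1})$.*

**Proof.** See Appendix A.3. ⊠

So, over a fixed finite field, a family of linear bijections has two-way formulas of polynomial full cost if and only if its width is $O(\log n)$.

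Polynomial extrapolation attains the largest width. Let $q\ge 2n$, and let $x$ and $y$ list the values of a polynomial of degree less than $n$ on two disjoint sets of $n$ points. Any $n$ of the $2n$ values are independent. Hence the submatrices of Definition 6 have rank $\min(k,n-k)$, and $w=\lfloor n/2\rfloor$. Both optimal costs are $q^{(1/2+o(1))n}$.

In the rest of this section $\Sigma=\{0,1\}$ and the trees need not be plain. By Theorem 1 the lower bounds apply to formulas with $b=2$. "Almost all" means all but a fraction that tends to 0 as $n$ grows.

**Theorem 3 (Complete Search).** *The full cost of every two-way tree for $f$ of degree $b$ is at least*

(i) $2^{n/2-O(\sqrt{n\log n})}/b$, *if $f(x)=Ax$, for almost all invertible binary matrices $A$;*

(ii) $2^{n/4}/(10b)$, *if $f$ is inversion in $\mathbb F_{2^n}$, written in any basis, with $0^{-1}=0$.*

**Proof.** See Appendix A.4. ⊠

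First answers need a different argument, since a search can learn about its input without fixing any cell. For instance, suppose that the first branch of a disjunction handles all solutions with $x[1]=0$. Then the second branch may assume $x[1]=1$ without mentioning this cell. Many nodes that are compatible with an input are therefore never visited.

The *branch number* of an invertible binary matrix $A$ is the least number of cells in a non-zero linear form that vanishes on all solutions of $y=Ax$. It equals $\min_{v\ne0}(|v|+|A^{\mathsf T}v|)$, where $|\cdot|$ is the Hamming weight.

**Theorem 4 (First Answer).** *If $A$ has branch number $d$, then every two-way tree of degree $b$ for $x\mapsto Ax$ has first cost at least $2^{d/27}/(25b)$.*

**Proof.** See Appendix A.5. ⊠

Section 6 gives explicit matrices with $d=\Omega(n)$. For typical bijections we can determine the exponent.

**Theorem 5 (Square Root Law).** *Every bijection of $\{0,1\}^n$ has a plain two-way tree of degree at most 4 and full cost $O(2^{n/2})$. For almost all bijections, every two-way tree of degree $b$ has first cost at least $2^{n/2}/(23n\sqrt b)$.*

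**Proof.** See Appendix A.6. ⊠

By contrast, each single direction of any bijection takes $n$ assignments, if the interpretation provides its coordinate functions.

## 4 Extensions

### 4.1 Unification

Prolog can identify two unknown bits, and it can bind many cells in one step. Definitions 4 and 5 allow for both.

Consider a definite program and a query whose variables include the $x$-cells and the $y$-cells. An input instantiates one side with the constants 0 and 1. The position of a node in an SLD-tree is now the sequence of clauses applied. We require that the place of the selected atom in the query depend only on the position, as it does for Prolog's leftmost rule. Fix a search order.

**Theorem 6 (Pure Prolog).** *Suppose that the program has at most $b$ clauses per predicate, and that for each input the first computed answer binds the other side to the constants required by $f$. Then $f$ has a two-way tree of degree at most $b$. Its first cost is at most the largest number of nodes visited up to a first answer, and its full cost is at most the size of the largest SLD-tree of an input.*

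**Proof.** See Appendix A.7. ⊠

So the lower bounds of Theorems 3–5 hold for pure Prolog. Conversely, a plain tree becomes a Prolog program with one predicate per node, one clause per edge and one fact per answer node. Hence the upper bound of Theorem 5 holds as well.

### 4.2 Tolerating Error Leaves

Apt and Bezem accept a tree as *determined* if it is failed or has a success leaf, even one surrounded by error leaves. With this convention, the disjunction of a forward and a backward formula handles a total bijection. The error leaves return as a problem when some inputs have to fail.

Add *check digits* $x[0]$ and $y[0]$. An input now gives values to all $n+1$ cells of one side. It is *valid* if its check digit is the sum of its other cells.

**Theorem 7 (Determined Trees).** *Let $A$ be invertible over $\mathbb F_q$, of width $w\ge1$. Suppose that for each valid $x$-input the tree of $\phi$ has a success leaf assigning $Ax$ to $y[1..n]$, and that for each invalid input, on either side, the tree is failed. Then one of these failed trees has at least $q^{w-1}/2$ nodes.*

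**Proof.** See Appendix A.8. ⊠

### 4.3 A Constraint Store

Suppose that an atom which would give an error is postponed until it becomes closed or an assignment. Take the conjunction of the $n$ equations $y=Ax$ and the $n$ equations $x=A^{-1}y$. From either input it runs without search, executing each equation once. By Theorems 2–4, this minimal store gives an exponential saving that no translation into formulas without a store can preserve.

A test for instantiation gives the same saving, since it lets a program choose between two one-way procedures. This is why cut and unchecked negation, which can define such a test, are excluded.

### 4.4 Composition

Gaussian elimination writes every invertible matrix as $(PL)U$, with $P$ a permutation matrix and $L,U$ triangular. Both $PL$ and $U$ have width 0. So the bijections with two-way formulas of polynomial cost are not closed under composition, and one composition can already attain the largest width.

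## 5 Relation to Other Approaches

### 5.1 Relation to Work on Reversible Programs

Shoham and McDermott (1984) studied how to invert Prolog programs. Naish (1986) developed delays as a remedy for the fixed selection rule, and Mercury compiles a separate procedure for each mode (Somogyi, Henderson and Conway 1996). Kiselyov, Byrd, Friedman and Shan (2008) gave pure arithmetic relations that terminate in all modes. Ullman and Vardi (1988) proved that finding a feasible order of subgoals takes exponential time. Their result concerns the analysis of a given program.

It is folklore that one pure predicate can rarely replace two conversion procedures, and that the left-to-right rule is partly to blame; see Binks and Henderson (1996). We know of no earlier superpolynomial lower bound that holds for all pure programs computing an easy bijection in both directions.

### 5.2 Relation to Lower Bounds for Propagation

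Bessiere, Katsirelos, Narodytska and Walsh (2009) and Gwynne and Kullmann (2014) use monotone circuits to limit what unit propagation can do on arbitrary partial inputs. Here there are only two kinds of input, and propagation handles them easily, as Subsection 4.3 shows. Our bounds come from the fixed order of evaluation.

### 5.3 Relation to Search Structures and Codes

The upper bound of Theorem 5 alternates between two keys, as in the $k$-d trees of Bentley (1975). The double counting behind the bounds on full cost follows the idea of lower bounds for partial-match retrieval and indexing (Rivest 1976; Hellerstein, Koutsoupias and Papadimitriou 1997).

The width is a one-sided relative of the trellis complexity of codes and the pathwidth of matroids (Kashyap 2008). Branch numbers come from cipher design (Daemen and Rijmen 2002). Theorem 4 uses a random restriction, a standard device of circuit complexity (Furst, Saxe and Sipser 1984). Theorem 6 rests on the argument of the classical lifting lemma (Lloyd 1987), and Theorem 1 provides a counterpart for a mechanism with errors and negation.

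## 6 Example: A Map That Is Its Own Inverse

Let $K$ be a binary linear code of length $n$, dimension $k\ge n/2$ and minimum distance $\delta$. Choose a linear map $H:\mathbb F_2^n\to\mathbb F_2^{n-k}$ with kernel $K$, and an injective linear map $E:\mathbb F_2^{n-k}\to K$. Define $A$ by
$$A^{\mathsf T}=\mathrm{Id}+EH .$$
Since $HE=0$, we have $A^2=\mathrm{Id}$.

Let $v\neq0$. If $v\in K$, then $|v|\ge\delta$. Otherwise $v+A^{\mathsf T}v=EHv$ is a non-zero codeword, so $|v|+|A^{\mathsf T}v|\ge\delta$. Thus the branch number is at least $\delta$.

For each fixed rate below 1, Justesen (1972) constructs an explicit infinite family of binary linear codes of at least that rate with $\delta=\Omega(n)$. Theorems 1, 4 and 6 now give the following.

**Corollary.** *There is an explicit infinite family of linear involutions of $\{0,1\}^n$ for which every two-way formula has first cost $2^{\Omega(n)}$. The same bound holds for pure Prolog programs as in Subsection 4.1 with polynomially many clauses per predicate.*

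Here both directions ask for the same function, and $n$ assignments compute it.

## 7 Future Work

**First answers.** The exponent in Theorem 4 is small. We do not know whether the first cost is $2^{n/2-o(n)}$ for almost all invertible binary matrices, or whether it is $2^{\Omega(w)}$ for all of them.

**Width and unification.** Theorem 2 concerns formulas. An exact characterization for Prolog would have to account for equations between unknown cells on the same side.

**Other evaluation methods.** Tabling shares work between branches and is not covered. A scheduler that redistributes time according to the input, as fair interleaving does, escapes the bounds on first cost. It remains subject to those on full cost.

## Appendix

### A.1 Proof of Lemma 1

We use induction on the sum of the nesting depths of the two verdicts. Suppose that $\chi$ has verdict *true* under $\alpha$, by a success leaf with valuation $\beta$, and verdict *false* under a compatible $\alpha'$. Since $\beta$ adds only fresh cells, it is compatible with $\alpha'$.

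Follow the successful branch in the failed tree. We claim that the lists of formulas coincide, and that the current valuation $\beta'$ in the failed tree remains compatible with $\beta$.

An atom on the branch is $\beta$-closed and true, and it gives no error under $\beta'$. If it is $\beta'$-closed, it is true there too. If it is a $\beta'$-assignment, it assigns the value found in $\beta$. Bounds of quantifiers have the same values in both trees. Nested verdicts exist in both trees, and agree by the induction hypothesis. The other steps do not depend on the valuation.

So the failed tree contains a success leaf, a contradiction. ⊠

### A.2 Proof of Theorem 1

(i) We build a *common tree* with root $(\phi,\emptyset)$. A node $(G,\sigma)$ with first formula $\psi$ is *live*, and is expanded, in the following cases.

(a) $\psi$ is a negation or an implication, and there are an $x$-input $u$ and a $y$-input $u'$, both compatible with $\sigma$, such that the required verdict exists under both $\sigma\cup u$ and $\sigma\cup u'$. Extensions of $\sigma$ by inputs on opposite sides are always compatible. So, by Lemma 1, all verdicts obtained from inputs compatible with $\sigma$ coincide. We take the step with this verdict.

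(b) $\psi$ equates an $x$-cell and a $y$-cell, both with $\sigma$-closed subscripts and without values in $\sigma$. For each $v\in\Sigma$ there is a child in which $\psi$ is removed and both cells have value $v$. These children all receive the same position.

(c) $\psi$ is not a negation or an implication, and the ordinary step under $\sigma$ gives no error. We take this step.

Fail leaves are omitted. We need two facts.

**Fact A.** *Let $(G,\sigma)$ be live and compatible with an input $u$, and suppose that $(G,\sigma\cup u)$ gives no error. Then the children of the latter, other than fail leaves, are exactly the pairs $(G',\sigma'\cup u)$, where $(G',\sigma')$ is a child of $(G,\sigma)$ compatible with $u$.*

In case (a) the verdicts coincide. In case (b) the equation is an assignment under $\sigma\cup u$, and it matches the single child compatible with $u$. In case (c) the step is unchanged, except that an assignment to a cell of $u$ becomes a test. This test succeeds exactly when the child is compatible with $u$.

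Case (b) also shows that distinct nodes compatible with the same input have distinct positions.

**Fact B.** *Let an $x$-input $u$ and a $y$-input $u'$ be compatible with $\sigma$, and let $G$ be non-empty. If neither $(G,\sigma\cup u)$ nor $(G,\sigma\cup u')$ gives an error, then $(G,\sigma)$ is live.*

For negations and implications this is case (a). The cells with values in both $\sigma\cup u$ and $\sigma\cup u'$ are those of $\sigma$. By induction on terms, a term closed under both valuations is $\sigma$-closed. This settles every case except equations.

For an equation it shows that each side is either $\sigma$-closed, or a cell without a value in $\sigma$ whose subscripts are $\sigma$-closed. If at most one side is of the second kind, case (c) applies. If both are, each of $u$ and $u'$ must supply a value for one of them, and case (b) applies. This proves Fact B.

Now let $s$ be a solution with inputs $u,u'$, whose first success leaves have positions $\pi,\pi'$. By symmetry, assume that $\pi$ is not later than $\pi'$. Then neither computation tree has an error leaf at a prefix of $\pi$.

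By Facts A and B, the branch to $\pi$ in $[\![\phi]\!]_u$ can be followed step by step in the common tree and in $[\![\phi]\!]_{u'}$. Each valuation $\sigma$ met in the common tree is contained in the success leaf for $u$, so it is compatible with both inputs. The last node has an empty list of formulas, whence $\pi=\pi'$. There both $\sigma\cup u$ and $\sigma\cup u'$ contain $s$, so $\sigma$ contains $s$. Call this node $a(s)$.

Keep only the nodes $a(s)$ and their ancestors. Label each by the restriction of its valuation to the $x$-cells and $y$-cells. Order them by position, breaking ties arbitrarily. This is a plain two-way tree of degree at most $q$.

By Fact A, a node compatible with $u$ corresponds to a node of $[\![\phi]\!]_u$ at the same position, unless an error occurs on the way. No error occurs up to the first answer, and none occurs at all if the full cost is finite. The correspondence is injective, which gives both inequalities.

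(ii) Keep only the answer nodes and their ancestors. To each node associate the conjunction of its new equations, followed, unless it is a leaf, by the disjunction of the formulas of its children. The formula of the root never gives an error, and its success leaves are solutions. Each node compatible with the input accounts for $O(b)$ nodes of the computation tree. ⊠

### A.3 Proof of Theorem 2

For a set $I$ of $x$-cells and a set $J$ of $y$-cells, let $r(I,J)$ be the dimension of the projection of the solution space onto these cells. Then
$$r(I,J)=|I|+\operatorname{rank}A[J,\bar I],$$
where $\bar I$ is the complement of $I$. Removing a cell lowers $r$ by at most 1.

(i) Take the plain tree given by Theorem 1, and a solution $s$. Let $I_k$ and $J_k$ be the first $k$ cells fixed on each side along the branch to $a(s)$. By the definition of width, some $k$ satisfies $r(I_k,J_k)\ge k+w$.

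The *critical node* of $s$ is the first node on this branch at which $k$ cells are fixed on one of the sides. Let $I\subseteq I_k$ and $J\subseteq J_k$ be the cells fixed there. If $J=J_k$, call $s$ *forward*. In this case
$$r(I,J)\ \ge\ r(I_k,J_k)-(k-|I|)\ \ge\ |I|+w .$$
The node is then compatible with $q^{n-|I|}$ inputs on the $x$-side, while its label contains at most $q^{n-|I|-w}$ solutions. Otherwise $I=I_k$, we call $s$ *backward*, and the symmetric statement holds.

At least half of the solutions have the same type, say forward. The labels of their critical nodes cover them. Summing over these nodes, we find at least $q^w\cdot q^n/2$ compatible pairs of a node and an $x$-input. So some input is compatible with at least $q^w/2$ nodes.

For the first cost, classify the solutions by their type and by $I$ (if forward) or $J$ (if backward). Some class, say a forward one, contains a fraction at least $2^{-n-1}$ of the solutions. It has at least this density among the solutions with some fixed values on $I$.

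Each critical node of the class covers a fraction at most $q^{-w}$ of the solutions with these values. So the members of the class with these values have at least $q^w/2^{n+1}$ distinct critical nodes. Take the member whose answer node is last. Its $x$-input is compatible with all these nodes, and none of them comes after its answer node.

(ii) Order the cells so as to attain the width, and let $I_k=\{x[i_1],\dots,x[i_k]\}$ and $J_k=\{y[j_1],\dots,y[j_k]\}$. Let $\Lambda_k$ be a conjunction of at most $n$ linear equations defining the projection of the solution space onto $I_k\cup J_k$. Take
$$\bigwedge_{k=1}^n\Big(\big(\textstyle\bigvee_{v}x[i_k]=v\big)\wedge\big(\bigvee_{v}y[j_k]=v\big)\wedge\Lambda_k\Big).$$
This formula is equivalent to $y=Ax$ and gives no errors. From either input, $q^{r(I_k,J_k)-k}\le q^w$ branches survive stage $k$. Each produces $O(qn)$ nodes at the next stage. ⊠

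### A.4 Proof of Theorem 3

Fix a two-way tree and $m$ with $1\le m\le n$. A *cut node* is a node of rank at least $m$ whose parent has smaller rank. Answer nodes have rank at least $n$, so the branch to each $a(s)$ contains exactly one cut node.

For each cut node choose a *cut pattern* $\Pi$ of rank exactly $m$ between its label and that of its parent. It is obtained by adding the equations of the node one at a time. An input compatible with $\Pi$ is compatible with the parent.

The projections of $\Pi$ onto the two sides are again defined by equations $c=v$ and $c=c'$. Let them have $2^{n-e}$ and $2^{n-e'}$ elements. Since $\Pi$ lies in their product,
$$e+e'\le m. \tag{1}$$

Suppose that every pattern of rank $m$ contains at most $\lambda2^{n-m}$ solutions. Then there are at least $2^m/\lambda$ cut nodes. By (1), each cut pattern is compatible with a fraction at least $2^{-m/2}/2$ of all inputs. Averaging over the inputs and passing to the parents gives
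$$\text{full cost}\ \ge\ 2^{m/2}/(2\lambda b). \tag{2}$$

(i) Take $m=n$ and a uniformly random binary matrix $A$. A pattern of rank $n$ is a translate of an $n$-dimensional space $W$. This space has at most $4\cdot2^{t(n-t)}$ subspaces of dimension $t$. Each lies in the graph of $A$ with probability at most $2^{-tn}$. So $W$ meets the graph in dimension at least $t$ with probability at most $4\cdot2^{-t^2}$.

There are at most $(2n+2)^{2n}$ patterns. Put $t=\lceil\sqrt{3n\log_2(2n+2)}\rceil$. With probability $1-o(1)$, every pattern of rank $n$ contains fewer than $2^t$ solutions. This remains true given that $A$ is invertible, an event of probability above $1/4$. Apply (2) with $\lambda=2^t$.

(ii) The case $n=1$ is trivial. Otherwise take $m=\lfloor n/2\rfloor$. On the solutions, a non-zero linear form equals $\operatorname{Tr}(ax+a'x^{-1})$ with $(a,a')\ne(0,0)$. The sum $\sum_x(-1)^{\operatorname{Tr}(ax+a'x^{-1})}$ is 0 if $a=0$ or $a'=0$. Otherwise its part over $x\ne0$ has absolute value at most $2^{n/2+1}$, by Weil's bound for Kloosterman sums (Lidl and Niederreiter 1997, Theorem 5.45).

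Expand the indicator function of a pattern of rank $m$ in characters. It has $2^m$ non-zero coefficients, each of absolute value $2^{-m}$. So the pattern contains at most
$$2^{n-m}+2^{n/2+1}+1\ \le\ 4\cdot2^{n-m}$$
solutions. Apply (2) with $\lambda=4$. ⊠

### A.5 Proof of Theorem 4

The claim is trivial for $d<8$. Otherwise put $m=\lfloor d/8\rfloor$, and take cut nodes and cut patterns as in A.4. The branch number is symmetric in the two sides. So, by (1), we may assume that at least half of the solutions have a cut pattern with $e\le m/2$.

Consider such a pattern $\Pi$. Let $V$ be the $m$-dimensional space of linear forms that are constant on $\Pi$. Let $V_x$ be its $e$-dimensional subspace of forms in the $x$-cells alone. Each defining equation has at most two cells. Hence $V$ involves at most $2m$ cells, and $V_x$ involves a set $I$ of at most $2e\le m$ cells.

For $\ell\in V$, let $\ell'$ be the form in $x$ obtained by substituting $Ax$ for $y$. If $\ell\notin V_x$, then $\ell+\ell'$ is non-zero and vanishes on the solutions. So $\ell'$ involves at least $d-2m\ge6m$ cells that do not occur in $V$.

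Choose a random set $T$ of $x$-cells, taking each cell independently with probability $1/8$. Call $T$ *good* for $\Pi$ if it misses $I$ and meets the cells of $\ell'$ for every $\ell\in V\setminus V_x$. The probability of this is at least
$$(7/8)^m\big(1-2^m(7/8)^{6m}\big)\ \ge\ (7/8)^m/10,$$
since $2(7/8)^6<0.9$.

Call a solution *good* if its cut pattern has $e\le m/2$ and $T$ is good for this pattern. Fix $T$ so that a fraction at least $\eta=(7/8)^m/20$ of the solutions is good. Partition the $x$-inputs into subcubes according to their values outside $T$. In some subcube $Q$, a fraction at least $\eta$ of the inputs belongs to good solutions.

Let $\Pi$ be the cut pattern of one of these solutions. It has two properties.

- Every input in $Q$ is compatible with $\Pi$, because $T$ misses $I$.
- The solution of $x$ lies in $\Pi$ for a fraction at most $2^{-m/2}$ of the $x\in Q$. Indeed, the linear map taking $\ell$ to the restriction of $\ell'$ to $T$ has kernel $V_x$. So membership in $\Pi$ imposes $m-e\ge m/2$ independent equations on $Q$.

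By the second property, the good solutions over $Q$ have at least $\eta2^{m/2}$ distinct cut nodes. Among these solutions, take the one whose answer node is last. The parents of all these cut nodes precede its answer node, and by the first property they are compatible with its $x$-input. Therefore
$$\text{first cost}\ \ge\ \frac{(7\sqrt2/8)^m}{20b}\ \ge\ \frac{2^{d/27}}{25b}.$$
The last step uses $7\sqrt2/8>2^{0.3}$ and $m>d/8-1$. ⊠

### A.6 Proof of Theorem 5

For the upper bound, take as nodes at depth $k$ the pairs of length-$k$ prefixes of $x$ and $f(x)$. At most $\min(2^k,2^{n-k})$ of them are compatible with a given input. The sum over $k$ is $O(2^{n/2})$.

For the lower bound, put $N=2^n$ and choose $f$ uniformly at random. We show that a cheap tree yields a short list of patterns which confines most values of $f$ to small sets.

A pattern with at most $N$ elements contains $n^2$ solutions with probability at most
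$$\binom N{n^2}\Big/\big(N(N-1)\cdots(N-n^2+1)\big)=1/(n^2)!\,.$$
There are at most $(2n+2)^{2n}$ patterns. So we may assume that in every two-way tree for $f$, each node is the answer node of fewer than $n^2$ solutions.

Put $L=2bn^2$ and $C=\lfloor\sqrt{N/(256L)}\rfloor$. Suppose that some tree of degree $b$ has first cost at most $C$. Then $C\ge1$, so $b\le N$.

Place each solution at its answer node, and process the nodes from the leaves upwards. A node that holds at least $n^2$ solutions is *selected* and keeps them. Any other node passes its solutions to its parent, except that the root is always selected. At most $N/n^2+1$ nodes are selected, and each keeps at most $L$ solutions. List their labels in the order of the tree.

Each solution is kept by an entry that is among the first $C$ entries compatible with its $x$-input, and also among the first $C$ compatible with its $y$-input.

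Let $Y_i$ be the set of $y$-inputs for which entry $i$ is among the first $C$ compatible entries. Then $\sum_i|Y_i|\le CN$. Call entry $i$ *small* if $|Y_i|\le4CL$. At most $N/(4L)$ entries are not small, and they keep at most $N/4$ solutions.

For an $x$-input, let $F(x)$ be the union of the $Y_i$ over the small entries among its first $C$ compatible entries. Then $|F(x)|\le4C^2L\le N/64$, and $f(x)\in F(x)$ for at least $3N/4$ inputs $x$. The sets $F(x)$ depend only on the list and on $b$.

Now fix a list, a value of $b$, and a set of $3N/4$ inputs. Expose the images of these inputs under $f$ one at a time. Each image is uniform among more than $N/4$ remaining values, so it lies in $F(x)$ with probability at most $1/16$. Summing over the sets of inputs, the list and $b$ fit $f$ with probability at most $2^N\cdot16^{-3N/4}=2^{-2N}$.

The number of choices for the list and $b$ is $2^{O(N\log n/n)}$. So for almost all $f$ the first cost exceeds $C$. Being an integer, it is then at least $2^{n/2}/(n\sqrt{512b})$. ⊠

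### A.7 Proof of Theorem 6

A position $\pi$ determines, independently of the input, a system $\mathcal E_\pi$ of equations between selected atoms and renamed clause heads. It occurs in the SLD-tree of an input $u$ exactly when $\mathcal E_\pi$ is unifiable together with the bindings of $u$.

Label $\pi$ by the set of all $(x,y)\in\{0,1\}^{2n}$ whose bindings are unifiable together with $\mathcal E_\pi$. If this set is non-empty, a most general unifier of $\mathcal E_\pi$ sends every cell to 0, to 1 or to a variable. So the set is a pattern. Labels shrink along branches. A position whose label is compatible with $u$ occurs in the SLD-tree of $u$.

Let $s$ be a solution. The first successful position for either of its inputs has $s$ in its label, so it is successful for the other input too. Hence both inputs have the same first successful position, which we call $a(s)$.

The computed answer is ground on the $y$-cells, so $s$ is the only element of this label with its value of $x$. The label is an affine space, so all its non-empty fibres over $x$ have the same size. Thus no two of its elements have the same $x$.

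The positions $a(s)$ and their prefixes form the required tree. ⊠

### A.8 Proof of Theorem 7

Build the common tree of A.2, with inputs now including the check digits. Facts A and B hold as before. The trees of invalid inputs have no errors. So, by Fact A, the nodes of the common tree that are compatible with an invalid input correspond injectively to nodes of its failed tree.

Take a valid $x$-input, and follow its successful branch in the common tree. As long as one of $y[1],\dots,y[n]$ has no value, some invalid $y$-input is compatible with the current node. Neither of these two inputs gives an error there, so the node is live by Fact B. We can thus follow the branch until all of $y[1],\dots,y[n]$ are fixed.

Ignore the check digits, order any remaining $x$-cells arbitrarily, and choose a critical node as in A.3. Since $w\ge1$, we have $k\le n-1$. Assume by symmetry that at least half of the solutions are forward.

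A forward critical node serves a fraction at most $q^{-|I|-w}$ of the solutions. It fixes at most $|I|+1\le n$ cells on the $x$-side. Any $n$ cells of a random invalid input are uniformly distributed. So the node is compatible with a fraction at least $q^{-|I|-1}$ of the invalid $x$-inputs.

Summing over these nodes, a random invalid $x$-input is compatible with at least $q^{w-1}/2$ of them on average. Some failed tree is therefore at least this large. ⊠
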